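# On the up-crossings of processes with controlled conditional increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $p>1$ and $h\in(0,1)$ with $ph>1$. Let $X_t$, $t\in[0,1]$, be a real, right continuous process in $L^p$, adapted to a filtration with the usual conditions. X. Liu [8] introduced the condition
$$\|\mathbb E(X_t|\mathcal F_s)-X_s\|_p\le A|t-s|^h,\qquad 0\le s<t\le1,\tag{1}$$
which covers martingales as well as Kolmogorov's condition
$$\|X_t-X_s\|_p\le A|t-s|^h.\tag{2}$$
Under (2), he considered moments of order less than $1-\frac1{ph}$ of the number $U(a,\varepsilon)$ of up-crossings of $[a,a+\varepsilon]$. We determine how far this can be improved under (1) alone.

All moments of order less than $ph$ are finite, and the moment of order $ph$ need not be. For $h>\frac12$, Doob's bound $\varepsilon\,\mathbb EU(a,\varepsilon)=O(1)$ as $\varepsilon\to0$ holds outside a set of levels of Hausdorff dimension at most $\frac1h-1$, and this dimension is attained. For $h\le\frac12$ the bound can fail at every level. Our main result is that, for $1\le r<\infty$, the averaged bound
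$$\sup_{0<\varepsilon\le1}\int_J\big(\varepsilon\,\mathbb EU(a,\varepsilon)\big)^r\,da<\infty\quad\text{for all bounded intervals }J\tag{3}$$
holds for every process satisfying (1) if and only if
$$r<\frac h{1-h},\qquad\text{or}\qquad r=\frac h{1-h}\ \text{ and }\ 2h>1+\frac1p.\tag{4}$$
The failure at the critical exponent occurs neither for martingales nor under (2).

As an application, let $1<q<2$. The sum of a continuous local martingale and a continuous adapted process of finite $q$-variation has almost surely a local time in $L^{1/(q-1)}$, and no larger exponent is possible.

## 1. Moments of the up-crossing number

We define $U(a,\varepsilon)$ as the supremum of those $n$ for which there are times $s_1<t_1<\dots<s_n<t_n$ with $X_{s_i}<a$ and $X_{t_i}>a+\varepsilon$. In the upper bounds we take $A=1$, which is no restriction by scaling. Constants $C,c>0$ depend only on $p$ and $h$ unless otherwise indicated.

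For processes on the grid $\mathbb D_m=\{i2^{-m}:0\le i\le2^m\}$, write
$$H\cdot X=\sum_{t\in\mathbb D_m,\ t<1}H_t(X_{t+2^{-m}}-X_t).$$
We use Burkholder's inequality [2]: if $M$ is a martingale and $H$ is adapted with $|H|\le1$, then $\|H\cdot M\|_p\le C\|M_1\|_p$.

**Lemma 1.1.** *Assume (1). Let $H$ be an adapted $\{0,1\}$-valued process on $\mathbb D_m$, with $H_0=0$, which changes value at most $2n$ times, $n\ge1$. Then, for every $a\in\mathbb R$,*
$$\|H\cdot X\|_p\le C\big(\|X_1-a\|_p+n^{1-h}\big).$$

*Proof.* We use a dyadic decomposition in the spirit of [8, Lemma 1.1]. For a dyadic interval $I=(s,v]$ with midpoint $u$, put
$$\xi_I=\mathbb E(X_v|\mathcal F_u)-X_u,\qquad Y^I_t=1_{(s,u]}(t)\,\mathbb E(\xi_I|\mathcal F_t).$$
Rounding $t\in\mathbb D_m\setminus\{0\}$ upwards to successively coarser grids gives
$$X_t=\mathbb E(X_1|\mathcal F_t)-\sum_{k=0}^{m-1}\sum_{|I|=2^{-k}}Y^I_t .$$
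The first term contributes at most $C\|X_1-a\|_p$ to $\|H\cdot X\|_p$.

The variable $H\cdot Y^I$ consists of a martingale transform and two boundary terms, so $\|H\cdot Y^I\|_p\le C\|\xi_I\|_p\le C|I|^h$. It telescopes to zero when $H$ is constant on $[s,u]$. Hence at most $\min(2n,2^k)$ intervals of length $2^{-k}$ contribute, and Hölder's inequality gives
$$\Big\|\sum_{|I|=2^{-k}}H\cdot Y^I\Big\|_p\le C\min(2n,2^k)^{1-1/p}\,2^{k(1/p-h)}.$$
Since $1/p<h<1$, the sum over $k$ is at most $Cn^{1-h}$. ∎

**Theorem 1.1.** *Assume (1). For all $a\in\mathbb R$, $\varepsilon>0$ and $n\ge1$,*
$$\mathbb P\big(U(a,\varepsilon)\ge n\big)\le C\varepsilon^{-p}\big(\|X_1-a\|_p^p\,n^{-p}+n^{-ph}\big).$$
*Consequently, for $0<\gamma<ph$,*
$$\big(\mathbb EU(a,\varepsilon)^\gamma\big)^{1/\gamma}\le C_\gamma\big(\varepsilon^{-1}\|X_1-a\|_p+\varepsilon^{-1/h}\big).\tag{5}$$

*Proof.* Let $U_m$ count the up-crossings along $\mathbb D_m\setminus\{0\}$. By right continuity, $U_m\uparrow U(a,\varepsilon)$. Let $H$ be Doob's strategy on this grid: it switches to $1$ when $X<a$, switches to $0$ when $X>a+\varepsilon$, and stays at $0$ after $n$ up-crossings. Then
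$$\varepsilon(U_m\wedge n)\le H\cdot X+(X_1-a)^-.$$
Lemma 1.1 and Chebyshev's inequality give the tail bound. Integrating it gives (5). ∎

**Example 1.1.** Both exponents are sharp. Let $N$ be an $\mathcal F_0$-measurable positive integer with $\mathbb P(N\ge n)=n^{-ph}$, and let $X_t=-\cos(2\pi Nt)$. Since $\mathbb E\min(1,Nt)^p\le t^{ph}/(1-h)$, condition (2) holds. But $U(-\frac12,1)=N$ has no moment of order $ph$.

Next, the deterministic path $X_t=-n^{-h}\cos(2\pi nt)$ satisfies (2) with $A=2\pi$. For $\varepsilon=n^{-h}$ it has $U(-\varepsilon/2,\varepsilon)=\varepsilon^{-1/h}$. This also shows that the bound $\mathbb EU^\gamma\le K_\gamma/\varepsilon$, stated in [8, Theorem 3.1] for $\gamma<1-\frac1{ph}$, cannot hold when $\gamma>h$.

*Remark.* Under (2), finiteness of the moments of order less than $ph$ also follows from the variation embedding of P. Friz and N. Victoir [4]. Under (1), the papers [8, 9] estimate the maximum of $X$ but not its up-crossings.

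## 2. Dependence on the level

Most levels cannot be crossed as often as (5) allows. To show this we regularize the gain of Doob's strategy, as in the forward integral of F. Russo and P. Vallois [12]. We then compare consecutive dyadic scales, as in Young integration and stochastic sewing [13, 7]. The gain also controls the distance from the level just after a crossing, and this makes the estimate self-improving.

Fix $a\in\mathbb R$ and $\varepsilon\in(0,1]$, and set $X_t=X_1$ for $t>1$. With $T_{-1}=0$ and $\inf\emptyset=\infty$, define
$$T_{2i}=\inf\{t\ge T_{2i-1}:X_t<a\},\qquad T_{2i+1}=\inf\{t\ge T_{2i}:X_t>a+\varepsilon\}.$$
Let $H=\sum_{i\ge0}1_{[T_{2i},T_{2i+1})}$, regarded as a function on $\mathbb R$, and let $V=\#\{i\ge0:T_{2i+1}<\infty\}$. By right continuity, $X_{T_{2i}}\le a$ and $X_{T_{2i+1}}\ge a+\varepsilon$ whenever these times are finite. Thus
$$U(a,\varepsilon)\le V\le U(a+\varepsilon/3,\varepsilon/3).\tag{6}$$
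With $\delta_k=2^{-k}$, put
$$R_k=2^k\int_0^\infty(H_{u-\delta_k}-H_u)(X_u-a)\,du,$$
$$S_k^\pm=\{u\in[0,1]:H_{u-\delta_k}-H_u=\pm1\},\qquad S_k=S_k^+\cup S_k^-.$$
We write $|S|$ for the Lebesgue measure of $S$.

**Lemma 2.1.** *The following hold on every path with $V<\infty$.*

*1) $X\ge a$ on $S_k^+$ and $X\le a+\varepsilon$ on $S_k^-$. Moreover, $\big||S_k^+|-|S_k^-|\big|\le\delta_k$ and $|S_k|\le(2V+1)\delta_k$.*

*2) $\lim_kR_k\ge\varepsilon V$, and*
$$2^k\int_{S_k}(\varepsilon+|X_u-a|)\,du\le R_k+4\varepsilon V+3\varepsilon.\tag{7}$$

*3) $R_0=H_1(a-X_1)+\int_0^1H_u(X_1-X_u)\,du$, and for $k\ge1$,*
$$R_k-R_{k-1}=2^{k-1}\int_0^1(H_u-H_{u-\delta_k})(X_{u+\delta_k}-X_u)\,du.\tag{8}$$

*Proof.* 1) For $u\ge0$, $H_u=0$ implies $X_u\ge a$, and $H_u=1$ implies $X_u\le a+\varepsilon$. Also $|S_k^-|-|S_k^+|=\int_{1-\delta_k}^1H_u\,du$. The function $H$ has $V$ downward jumps and at most $V+1$ upward jumps. So the subsets of $[0,\infty)$ on which $H_{u-\delta_k}-H_u$ equals $1$ and $-1$ have measure at most $V\delta_k$ and $(V+1)\delta_k$, respectively.

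2) On the first of these sets the integrand of $R_k$ equals $|X_u-a|$. On the second it is at least $|X_u-a|-2\varepsilon$. This proves (7). By right continuity, $R_k$ converges to the sum of $|X_{T_i}-a|$ over the finite $T_i$, $i\ge0$, which is at least $\varepsilon V$.

3) A change of variables gives
$$R_k=H_1(a-X_1)+2^k\int_0^1H_u(X_{u+\delta_k}-X_u)\,du.$$
In the formula for $R_{k-1}$, split the increment at $u+\delta_k$ and shift the variable in the second half. This gives (8), because $H$ vanishes before time $0$ and $X$ is constant after time $1$. ∎

The next two lemmas are deterministic. For a probability measure $\mu$ on $\mathbb R$, define
$$\mu_j(a)=\min\big\{\mu[a,a+2^{-j}],\ \mu[a-2^{-j},a+\varepsilon]\big\},\qquad \Psi_{\mu,\varepsilon}(a)=\sum_{j\ge1,\ 2^{-j}\ge\varepsilon}2^{j(1-h)}\mu_j(a)^{h-1/p}.$$
The minimum records that a level is crossed often only if time is spent on both sides of it. The splitting of scales below is modelled on L. Hedberg's proof of Sobolev's inequality [5].

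**Lemma 2.2.** *Let $x$ be a random variable with law $\mu$ under a probability $\mathbb Q$. Suppose that events $S_k=S_k^+\cup S_k^-$, $k\ge1$, and finite numbers $B,W\ge1$ satisfy*

*i) $x\ge a$ on $S_k^+$, $x\le a+\varepsilon$ on $S_k^-$, and $|\mathbb Q(S_k^+)-\mathbb Q(S_k^-)|\le2^{-k}$;*

*ii) $\int_{S_k}(\varepsilon+|x-a|)\,d\mathbb Q\le8W2^{-k}$;*

*iii) $W\le B+2\sum_{k\ge1}2^{k(1-h)}\mathbb Q(S_k)^{1-1/p}$.*

*Then $W\le C\big(B+\Psi_{\mu,\varepsilon}(a)^{1/h}\big)$.*

*Proof.* Let $n\ge0$ be the largest integer with $2^{-n}\ge\varepsilon$. Put $m_0=1$, $m_j=\mu_j(a)$ for $1\le j\le n$, and $m_{n+1}=0$. Write $y_k=W2^{-k}$. By i), ii) and Chebyshev's inequality,
$$\mathbb Q(S_k^+)\le\mu[a,a+2^{-j}]+8\cdot2^jy_k,\qquad \mathbb Q(S_k^-)\le\mu[a-2^{-j},a+\varepsilon]+8\cdot2^jy_k.$$
The two left sides differ by at most $y_k$. Hence, for $1\le j\le n$,
$$\mathbb Q(S_k)\le2m_j+17\cdot2^jy_k.\tag{9}$$
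This also holds for $j=n+1$, since $\mathbb Q(S_k)\le8y_k/\varepsilon$.

The indices $k$ with $y_k\ge1$ contribute at most $CW^{1-h}$ to the sum in iii). The numbers $2^{-j}m_j$ decrease from $1$ to $0$, so for every other $k$ there is $j\in\{0,\dots,n\}$ with
$$2^{-j-1}m_{j+1}\le y_k<2^{-j}m_j.$$
Applying (9) with $j+1$ gives $\mathbb Q(S_k)\le38\cdot2^jy_k$. The $k$-th term in iii) is therefore at most $CW^{1-h}2^{j(1-1/p)}y_k^{h-1/p}$. For fixed $j$ these bounds form a geometric series, with sum at most $CW^{1-h}2^{j(1-h)}m_j^{h-1/p}$. Thus
$$W\le B+CW^{1-h}\big(1+\Psi_{\mu,\varepsilon}(a)\big).$$
So either $W\le2B$ or $W^h\le2C(1+\Psi_{\mu,\varepsilon}(a))$. ∎

**Lemma 2.3.** *If $2h>1+1/p$, then $\int_{\mathbb R}\Psi_{\mu,\varepsilon}(a)^{1/(1-h)}\,da\le C$ for all $\mu$ and $\varepsilon$.*

*Proof.* For $i\ge1$, let $g_i(a)$ be the largest $2^j$ such that $j\ge1$, $2^{-j}\ge\varepsilon$ and $\mu_j(a)>2^{-i}$. Put $g_i(a)=0$ if there is none. Let $\Lambda$ be the set of quantiles of $\mu$ of orders $l2^{-i}$, $1\le l<2^i$. Every closed interval of mass greater than $2^{-i}$ meets $\Lambda$.

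The points $a$ for which $[a,a+\varepsilon]$ meets $\Lambda$ have measure at most $2^i\varepsilon$, and $g_i\le1/\varepsilon$ everywhere. Any other point with $g_i(a)=2^j$ has a point of $\Lambda$ within distance $2^{-j}$ on each side. It thus lies in a gap $G$ between consecutive points of $\Lambda$, and $g_i(a)\le2/|G|$. There are fewer than $2^i$ gaps, so
$$\int_{\mathbb R}g_i(a)\,da\le3\cdot2^i.$$
Grouping the terms of $\Psi_{\mu,\varepsilon}$ by the dyadic size of $\mu_j(a)$ gives
$$\Psi_{\mu,\varepsilon}\le C\sum_{i\ge1}2^{-i(h-1/p)}g_i^{1-h}.$$
By Minkowski's inequality, its norm in $L^{1/(1-h)}$ is at most $C\sum_i2^{-i(h-1/p)}2^{i(1-h)}$, which is finite. ∎

**Proposition 2.1.** *Assume (1). Put $B(a)=1+\mathbb E(X_1-a)^-$ and $\mu=\int_0^1\mathbb P(X_u\in\cdot)\,du$.*

*1) For all $a\in\mathbb R$ and $\varepsilon\in(0,1]$,*
$$\varepsilon\,\mathbb EU(a,\varepsilon)\le C\big(B(a)+\Psi_{\mu,\varepsilon}(a)^{1/h}\big).\tag{10}$$

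*2) For each $\alpha\in(1/h,p]$ there is a finite measure $\nu$ such that, for all $a\in\mathbb R$ and $\varepsilon\in(0,1]$,*
$$\varepsilon\,\mathbb EU(a,\varepsilon)\le2B(a)+\int(\varepsilon+|x-a|)^{1-\alpha}\,\nu(dx).\tag{11}$$

*Proof.* Let $\mathbb Q=du\otimes\mathbb P$ on $[0,1]\times\Omega$, and regard $S_k^\pm$ as subsets of this space. Take a jointly measurable version of
$$\eta_k(u)=2^{kh}\,|\mathbb E(X_{u+\delta_k}|\mathcal F_u)-X_u|.$$
By (1), $\|\eta_k\|_{L^p(\mathbb Q)}\le1$. Define
$$W=B(a)+\sum_{k\ge1}2^{k(1-h)}\int_{S_k}\eta_k\,d\mathbb Q.$$
Hölder's inequality gives hypothesis iii) of Lemma 2.2. By (6) and Theorem 1.1, $\mathbb EV<\infty$. Since $\mathbb Q(S_k)\le(2\mathbb EV+1)2^{-k}$ and $h>1/p$, it follows that $W<\infty$.

Conditioning on $\mathcal F_u$ in Lemma 2.1.3 gives $\mathbb ER_k\le W$ for every $k$. By (7), the $R_k$ have a common integrable lower bound. Fatou's lemma therefore yields
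$$\varepsilon\,\mathbb EU(a,\varepsilon)\le\varepsilon\,\mathbb EV\le W.$$
Now (7) gives hypothesis ii) with $x=X$, and Lemma 2.1.1 gives i). This proves (10).

For (11), let $\nu_k$ be the image of $\eta_k^\alpha\,\mathbb Q$ under $X$. It has mass at most $1$ and does not depend on $a$ or $\varepsilon$. Put $P_k=\int(\varepsilon+|x-a|)^{1-\alpha}\nu_k(dx)$. By Hölder's inequality and ii),
$$\int_{S_k}\eta_k\,d\mathbb Q\le(8W2^{-k})^{1-1/\alpha}P_k^{1/\alpha}.$$
Summing and using Jensen's inequality,
$$W\le B(a)+C_\alpha W^{1-1/\alpha}\Big(\sum_k2^{-k(h-1/\alpha)}P_k\Big)^{1/\alpha}.$$
Hence (11) holds with $\nu=(2C_\alpha)^\alpha\sum_k2^{-k(h-1/\alpha)}\nu_k$. ∎

**Theorem 2.1.** *Assume (1).*

*1) For $1\le\beta<1/h$, the set*
$$E_\beta=\Big\{a:\limsup_{\varepsilon\to0}\varepsilon^\beta\,\mathbb EU(a,\varepsilon)=\infty\Big\}$$
*has Hausdorff dimension at most $1/h-\beta$.*

*2) If $r\ge1$ satisfies (4), then (3) holds.*

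*Proof.* 1) We have $\varepsilon^{\beta-1}(\varepsilon+|x-a|)^{1-\alpha}\le|x-a|^{\beta-\alpha}$. By (11), $\int|x-a|^{\beta-\alpha}\nu(dx)=\infty$ for every $a\in E_\beta$. For such $a$ and any $s>\alpha-\beta$, it follows that
$$\limsup_{\rho\to0}\rho^{-s}\,\nu[a-\rho,a+\rho]=\infty.$$
By the Vitali covering lemma, $E_\beta$ has zero $s$-dimensional Hausdorff measure. Let $\alpha\downarrow1/h$.

2) If $r<h/(1-h)$, choose $\alpha\in(1/h,p]$ with $(\alpha-1)r<1$. The functions $a\mapsto|x-a|^{1-\alpha}$ are bounded in $L^r(J)$ uniformly in $x$, so (11) and Minkowski's inequality give (3). If $r=h/(1-h)$ and $2h>1+1/p$, use (10) and Lemma 2.3. ∎

## 3. Lower bounds

Our building block is sticky reflecting Brownian motion on $[-1,1]$, the classical time change of reflecting Brownian motion [6]. For each $\kappa\in(0,1)$ it provides a continuous stationary process $\sigma$ with marginal law
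$$\tfrac{1-\kappa}2(\delta_{-1}+\delta_{1})+\tfrac\kappa2\,1_{(-1,1)}(x)\,dx,$$
where $\delta_{\pm1}$ here denote point masses, such that $\sigma_t+\int_0^t\sigma_s1_{\{|\sigma_s|=1\}}ds$ is a martingale and
$$d\langle\sigma\rangle_t=\frac{2(1-\kappa)}\kappa\,1_{\{|\sigma_t|<1\}}\,dt.\tag{12}$$
Its drift is bounded by $1$ for every $\kappa$. For small $\kappa$ it spends nearly all its time at $\pm1$, yet it still accumulates local time in between. We use the time spent at each endpoint to run a smaller copy there, and iterate.

**Theorem 3.1.** *Let $1\le r<\infty$, and suppose that (4) fails. There is a continuous stationary process satisfying (1), with $|X|\le1$, such that*
$$\lim_{\varepsilon\to0}\int_{-1}^1\big(\varepsilon\,\mathbb EU(a,\varepsilon)\big)^r\,da=\infty.$$

*Proof.* **Construction.** Fix $n\ge1$. List all words $w$ in the letters $\pm1$ of length $|w|<n$, including the empty word, in order of nondecreasing length. If $w$ is the $i$-th word, put
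$$\rho_w=16^{-i},\qquad \tau_w=\big(\rho_w2^{-|w|/p}\big)^{1/h}.$$
Both sequences decrease by a factor of at least $16$ at each step of the list. Let $\sigma^w$ be independent copies of $\sigma$ with $\kappa=1/(2n)$, where $\sigma^w$ is run at speed $1/\tau_w$. Use the augmented filtration which they generate. Define
$$G^\emptyset=1,\qquad G^{w\theta}=G^w\,\frac{1+\theta\sigma^w}2\quad(\theta=\pm1),\qquad X=\sum_w\rho_wG^w\sigma^w.$$
Then $X$ is a continuous stationary semimartingale with $|X|\le1$.

**Condition (1).** The $|w|$ factors of $G^w_t$ are independent, take values in $[0,1]$, and have mean $\frac12$. Hence $\|G^w_t\sigma^w_t\|_p\le2^{-|w|/p}$.

By independence, the product rule for $G^w\sigma^w$ has no covariation terms. Its drift has one term for each prefix $w'$ of $w$, including $w$ itself. The term for $w$ is bounded by $G^w/\tau_w$. The term for a proper prefix $w'$ is bounded by $1/(2\tau_{w'})$ times a product of $|w|-1$ factors of $G^w$. In both cases the $L^p$ norm is at most $2^{-|w|/p}/\tau_{w'}$, so the whole drift has norm at most $2\cdot2^{-|w|/p}/\tau_w$.

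Combining the bound on $G^w\sigma^w$ with the bound on its drift, we obtain
$$\|\mathbb E(X_t|\mathcal F_s)-X_s\|_p\le2\sum_w\tau_w^h\min\Big(1,\frac{t-s}{\tau_w}\Big)\le C(t-s)^h,\tag{13}$$
with $C$ independent of $n$.

**Local times.** Put $c_\emptyset=0$, $c_{w\theta}=c_w+\theta\rho_w$ and $J_w=[c_w-\rho_w/2,\ c_w+\rho_w/2]$. If a word $w'$ begins with $w\theta$, then every point of $J_{w'}$ is within $\rho_w/15$ of $c_w+\theta\rho_w$. So the $J_w$ are disjoint subintervals of $[-1,1]$.

Consider the event $\Gamma_w(t)=\{G^w_t=1,\ |\sigma^w_t|\le\frac14\}$. It has probability $2^{-|w|}(1-\kappa)^{|w|}\kappa/4$. On this event $G_t^{w'}=1$ for the prefixes $w'$ of $w$, and $G_t^{w'}=0$ if $w'$ is neither a prefix nor an extension of $w$. Thus
$$|X_t-c_w|\le\rho_w\big(\tfrac14+\tfrac1{15}\big),$$
so that $X_t\in J_w$. On the same event, the coefficient of $d\sigma^w$ in $dX$ is at least $\rho_w-\rho_w/15\ge\rho_w/2$.

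Let $L^a$ be the local time of $X$ at level $a$ and time $1$. By the occupation formula, (12), and $(1-\kappa)^n\ge\frac12$,
$$\int_{J_w}\mathbb EL^a\,da\ge\frac{\rho_w^2}4\cdot\frac{2(1-\kappa)}{\kappa\tau_w}\cdot\mathbb P(\Gamma_w(0))\ge\frac{2^{-|w|}\rho_w^2}{16\,\tau_w}.$$
Jensen's inequality on each $J_w$ gives
$$\int_{-1}^1(\mathbb EL^a)^r\,da\ge16^{-r}\sum_w\rho_w^{\,1+r-r/h}\;2^{-|w|r\left(1-\frac1{ph}\right)}.\tag{14}$$

If $r>h/(1-h)$, the exponent of $\rho_w$ is negative. The last word has $\rho_w=16^{1-2^n}$ and $|w|=n-1$, so its term alone tends to infinity with $n$.

If $r=h/(1-h)$ and $2h\le1+1/p$, the exponent of $\rho_w$ is zero, and
$$r\Big(1-\frac1{ph}\Big)=\frac{h-1/p}{1-h}\le1.$$
The sum in (14) is then at least $\sum_w2^{-|w|}=n$. In both cases (14) tends to infinity.

**Passage to a single process.** Let $\bar U$ count up-crossings defined with non-strict inequalities. The crossing theorem for continuous semimartingales [11, Theorem VI.1.10] states that $\varepsilon\bar U(a,\varepsilon)\to L^a/2$ in probability.

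We have $\bar U(a,2\varepsilon)\le U(a,\varepsilon)$ unless $a$ is the minimum of $X$ over some interval with rational endpoints. These minima form a countable family of random variables, so this exception has probability zero for all but countably many $a$. For the remaining levels, Fatou's lemma gives
$$\liminf_{\varepsilon\to0}\varepsilon\,\mathbb EU(a,\varepsilon)\ge\tfrac14\,\mathbb EL^a.$$

Choose $n_i$ so that $a\mapsto\mathbb EL^a$ has norm at least $4^i$ in $L^r[-1,1]$. At time $0$, independently select the $i$-th of these processes with probability $2^{-i}$, $i\ge1$, and reveal the choice. The resulting process is continuous, stationary and bounded by $1$, and it satisfies (13). Its function $\liminf_\varepsilon\varepsilon\,\mathbb EU(\cdot,\varepsilon)$ has $L^r$ norm at least $2^i/4$ for every $i$. A last application of Fatou's lemma proves the theorem. ∎

Theorems 2.1 and 3.1 together prove the criterion (4).

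*Remark.* Let $r=h/(1-h)\ge1$. Martingales satisfy (3) by Doob's inequality. So do processes satisfying (2), for every $p>1/h$, as we now check. The argument uses the link between crossings and uniform approximation by functions of finite variation; see R. Łochowski [10].

Choose $k_0$ with $2^{-k_0h}$ comparable to $\varepsilon$. From the Faber–Schauder series of $X$, delete the coefficients of level $k>k_0$ whose modulus is below $\varepsilon_k=\varepsilon/(4(k-k_0)^2)$. The remaining function $F$ is within $\varepsilon/2$ of $X$. Its expected total variation is at most
$$C2^{k_0(1-h)}+C\sum_{k>k_0}2^{k(1-ph)}\varepsilon_k^{1-p}\le C\varepsilon^{1-1/h}.$$
Each up-crossing by $X$ makes $F$ cross $a+\varepsilon/2$. Banach's indicatrix theorem therefore gives $\int\varepsilon\,\mathbb EU\,da\le C\varepsilon^{2-1/h}$. By (5), $\varepsilon\,\mathbb EU=O(\varepsilon^{1-1/h})$ uniformly on $J$. These two bounds imply (3).

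**Example 3.1.** *The dimension in Theorem 2.1 is attained whenever $\beta\ge1$ and $D=1/h-\beta\in(0,1)$.* This includes $\beta=1$ for every $h>\frac12$. Constants in this example may depend on $\beta$.

We first need the two-point law of $\sigma$. The process $e^t\sigma_t-\int_0^te^s\sigma_s1_{\{|\sigma_s|<1\}}ds$ is a martingale, which gives $|\mathbb E\sigma_0\sigma_t-e^{-t}|\le\kappa$. For signs $\theta,\theta'$, the variable $(1+\theta\sigma_0)(1+\theta'\sigma_t)/4$ equals the indicator of $\{\sigma_0=\theta,\sigma_t=\theta'\}$ outside an event of probability at most $2\kappa$. Hence
$$\mathbb P(\sigma_0=\theta,\ \sigma_t=\theta')\ge\tfrac14(1+\theta\theta'e^{-t})-3\kappa.\tag{15}$$

Put $\rho_j=(2^{-j}/j)^{1/D}$ and $\tau_j=\rho_j^{1/h}$ for $j\ge1$. Take independent sticky processes $\sigma^j$ with $\kappa_j=2^{-j}/100$, run at speeds $1/\tau_j$, and let $X=\sum_j\rho_j\sigma^j$. This process is continuous and stationary, and
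$$|\mathbb E(X_t|\mathcal F_s)-X_s|\le\sum_j\tau_j^h\min\big(2,(t-s)/\tau_j\big)\le C(t-s)^h.$$

Since $\rho_{j+1}/\rho_j\le2^{-1/D}<\frac12$, there is $b>0$ with $\sum_{i>j}\rho_i\le(1-b)\rho_j$ for all $j$. The Cantor set $K=\{\sum_j\theta_j\rho_j:\theta_j=\pm1\}$ has $2^j$ pieces at stage $j$. They have diameter at most $2\rho_j$ and are at least $2b\rho_j$ apart. These covers and the mass distribution principle give $\dim K=D$.

For all but countably many $a=\sum\theta_i\rho_i\in K$, there are infinitely many $j$ with $\theta_j=-1$ and $\theta_{j+1}=1$. For such $j$, consider the event
$$\sigma^i_0=\sigma^i_{\tau_j}=\theta_i\ \ (i<j),\qquad \sigma^j_0=-1,\quad\sigma^j_{\tau_j}=1,\qquad\sigma^{j+1}_0=-1.$$
On it, $X_0<a$ and $X_{\tau_j}>a+b\rho_j$. Since $\tau_j/\tau_i\le2^{i-j}$, (15) shows that the condition on $\sigma^i$, $i<j$, has probability at least $\frac12(1-2^{i-j-1}-6\kappa_i)$. The conditions on $\sigma^j$ and $\sigma^{j+1}$ each have probability at least $\frac1{10}$. So the event has probability at least $c2^{-j}$.

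Summing over $\lfloor1/\tau_j\rfloor$ consecutive time intervals gives
$$(b\rho_j)^\beta\,\mathbb EU(a,b\rho_j)\ge c\,2^{-j}\rho_j^{-D}=cj.$$
Thus $E_\beta$ contains all but countably many points of $K$.

**Example 3.2.** *For $h\le\frac12$, Doob's bound can fail at every level.* Let $Z^j$ be independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-4^j|t|}$, and let $X=\sum_{j\ge1}2^{-j}Z^j$. In their joint filtration, $\mathbb E(X_{s+t}|\mathcal F_s)-X_s$ is centred Gaussian with variance
$$\sum_j4^{-j}(1-e^{-4^jt})^2\le Ct.$$
So (1) holds for every $p$ and every $h\le\frac12$.

Put $\varepsilon=\|X_t-X_0\|_2$, so that $\varepsilon^2=2\sum_j4^{-j}(1-e^{-4^jt})$. Then $\varepsilon^2\le Ct\log(2/t)$, which gives a continuous version, and $\varepsilon^2/t\to\infty$ as $t\to0$. The variables $X_0+X_t$ and $X_t-X_0$ are independent. For each $a$ and small $t$, therefore,
$$\mathbb P(X_0<a,\ X_t>a+\varepsilon)\ge\mathbb P\Big(\Big|\frac{X_0+X_t}2-a\Big|<\varepsilon\Big)\,\mathbb P(X_t-X_0>4\varepsilon)\ge c_a\varepsilon.$$
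By stationarity, $\varepsilon\,\mathbb EU(a,\varepsilon)\ge c_a\varepsilon^2\lfloor1/t\rfloor\to\infty$.

## 4. Integrability of local times

We now drop the standing assumptions on $X$ and apply Lemmas 2.1–2.3 to individual paths.

In [1], J. Bertoin constructed an integral for processes of bounded $\alpha$-variation and deduced the existence of local times for certain Dirichlet processes. In [3], O. Butkovsky, K. Lê and L. Mytnik treated local times of fractional Brownian motion plus an adapted process of finite variation. The point of the next theorem is its optimal exponent, which we have not found in the literature.

**Theorem 4.1.** *Let $1<q<2$. Let $X=M+Y$ on $[0,1]$, where $M$ is a continuous local martingale and $Y$ is a continuous adapted process with almost surely finite $q$-variation. Then, almost surely, the measure $\int_0^11_{\{X_t\in\cdot\}}\,d\langle M\rangle_t$ has a density in $L^{1/(q-1)}(\mathbb R)$.*

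*Proof.* Put $h=1/q$ and $r=h/(1-h)=1/(q-1)$, and choose $p$ with $2h>1+1/p$. By translation we may take $M_0=Y_0=0$. Keep $M$ and $Y$ constant after time $1$.

The clock $t+\langle M\rangle_t+\|Y\|_{q\text{-var};[0,t]}^q$ is continuous, adapted and strictly increasing. Change time by its inverse, restrict to an arbitrarily long bounded interval, and rescale time and space. This reduces the theorem to the case
$$\langle M\rangle_t-\langle M\rangle_s\le t-s,\qquad|Y_t-Y_s|\le(t-s)^h,\qquad0\le s<t\le1.$$

Fix $a$ and $\varepsilon\in(0,1]$, use the notation of Lemma 2.1, and put $\lambda_k=2^{k(1-h)}$. By continuity, $V<\infty$. The contribution of $Y$ to (8) is at most $\lambda_k|S_k|$. By the stochastic Fubini theorem, the contribution of $M$ is
$$Z_k=\int_0^1f_k(t)\,dM_t,\qquad f_k(t)=2^{k-1}\int_{t-\delta_k}^t(H_u-H_{u-\delta_k})\,du.$$
Here $|f_k|\le\frac12$ and $\int_0^1f_k^2\,d\langle M\rangle\le|S_k|$. The exponential supermartingale shows that
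$$\zeta_k=(\lambda_kZ_k-\lambda_k^2|S_k|)^+$$
satisfies $\mathbb P(\zeta_k>x)\le e^{-x}$ for $x>0$. By construction, $R_k-R_{k-1}\le2\lambda_k|S_k|+\zeta_k/\lambda_k$. Define
$$B=1+|a|+3\sup_t|X_t|+\sum_{k\ge1}\frac{\zeta_k}{\lambda_k},\qquad W(a,\varepsilon)=B+2\sum_{k\ge1}\lambda_k|S_k|.$$
Then $\|B\|_r\le C(1+|a|)$. By Lemma 2.1, almost surely $W<\infty$, $R_k\le W$ for all $k$, and $\varepsilon V\le W$. In particular, (7) gives
$$2^k\int_{S_k}(\varepsilon+|X_u-a|)\,du\le8W(a,\varepsilon).\tag{16}$$

Lemma 2.2 thus applies to almost every path, with $\mathbb Q$ the Lebesgue measure on $[0,1]$. The measure $\mu$ is now random, but the bound in Lemma 2.3 is uniform in $\mu$. Hence $\sup_\varepsilon\mathbb E\int_JW(a,\varepsilon)^r\,da<\infty$ for bounded $J$. By Fatou's lemma, $W_*(a)=\liminf_nW(a,1/n)$ belongs almost surely to $L^r_{\rm loc}$.

Consider the approximate local times
$$\ell_k(a)=2^k\int_{\delta_k}^1|X_u-a|\,1_{\{(X_{u-\delta_k}-a)(X_u-a)<0\}}\,du.$$
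Every $u$ counted here belongs to $S_k$ for all sufficiently small $\varepsilon$. So (16) and Fatou's lemma give, almost surely, $\ell_k\le8W_*$ almost everywhere for every $k$.

For continuous $g$ with compact support, integration in $a$ gives
$$\int g\,\ell_k\,da=2^{k-1}\int_{\delta_k}^1\big(g(X_u)+o(1)\big)(X_u-X_{u-\delta_k})^2\,du,$$
where $o(1)$ is uniform in $u$. It is known that $2^k\int_0^t(M_{u+\delta_k}-M_u)^2du\to\langle M\rangle_t$ uniformly in probability [12]. The same integral for $Y$ is $O(2^{k(1-2h)})$, and the mixed term tends to zero by the Cauchy–Schwarz inequality.

Along a subsequence, therefore, $2\ell_k(a)\,da$ converges vaguely to the occupation measure almost surely. That measure is then dominated by $16W_*(a)\,da$. Since it has compact support, its density belongs to $L^r(\mathbb R)$. ∎

**Example 4.1.** *The exponent $1/(q-1)$ cannot be increased.* Put $\rho_j=2^{-j}$ and $N_j=\lceil\rho_j^{-q}j^{-2q}\rceil$. We build $X=M+Y$ in successive stages, where stage $j$ consists of $N_j$ cycles. In each cycle $X$ starts from $0$, and $M$ runs as a Brownian motion until $|X|=\rho_j$. Then $M$ pauses while $Y$ returns $X$ linearly to $0$ in time $\rho_j^2$.

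The expected total duration is $2\sum_jN_j\rho_j^2<\infty$. We keep both processes constant afterwards and map $[0,\infty]$ onto $[0,1]$ by a deterministic time change.

During stage $j$, $Y$ interpolates a simple random walk with $N_j$ steps of size $\rho_j$. For a walk with $N$ unit steps, split each increment into dyadic blocks, using at most two of each length. Minkowski's inequality then bounds the expected $q$-variation norm by
$$2\sum_{l\ge0}\big(N2^{-l}2^{lq/2}\big)^{1/q}\le C_qN^{1/q}.$$
Since $\sum_j\rho_jN_j^{1/q}<\infty$, the process $Y$ is almost surely continuous and of finite $q$-variation.

The occupation measure of $[-\rho_j,\rho_j]$ is at least the sum of $N_j$ independent exit times, each with mean $\rho_j^2$ and variance at most $\rho_j^4$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely at least $\frac12\rho_j^{2-q}j^{-2q}$ for all large $j$. A density in $L^r$ would make this mass $O(\rho_j^{1-1/r})$, which is impossible when $r>1/(q-1)$.

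In particular, for $1<q<2$, square integrability of the local time is guaranteed exactly when $q\le\frac32$.
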